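# Sharp Growth Exponents for the Lasso VAR Bootstrap with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth exponents at which the lasso-based vector autoregressive (VAR) bootstrap of Adamek, Smeekes and Wilms stops being consistent for the maximum of $N$ sample means. We consider Gaussian VARs with bounded variances and non-degenerate covariances, $\log N\sim T^a$, $O(T^b)$ nonzero coefficients per equation, and powers of the companion matrix that decay geometrically from a level $O(T^g)$. If the penalty is a large multiple of $\sqrt{\log N/T}$, the bootstrap is consistent when $2g+\max\{a+2b,\,3a+b\}<1$, and we find its worst-case error up to a factor $\sqrt{\log T}$. When the inequality is strictly reversed, every polynomially small penalty of at least this order fails: in some VAR(1) model, the test with its recommended stability correction has size tending to one.

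## 1 Introduction

We study the limits of the sparse VAR bootstrap of Adamek, Smeekes and Wilms (2023), henceforth ASW. For an $N$-dimensional time series $x_t$, it estimates the distribution of
$$Q=\Big\|T^{-1/2}\sum_{t=1}^Tx_t\Big\|_\infty$$
by fitting a VAR with the lasso and feeding randomly weighted residuals through the fitted recursion. Its theory involves the dimension $N$, the row sparsity $s$, and a factor $\psi$ that measures how large the powers of the companion matrix become before they decay. For Gaussian errors, $\log N\sim T^a$, $s=T^b$ and bounded $\psi$, Corollary 2 of ASW gives consistency when $13a+2b<1$.

We show that, for Gaussian errors and a penalty $\lambda$ that dominates the noise, worst-case consistency is decided on the polynomial scale by two quantities:
$$\psi\sqrt s\,\lambda\log N\qquad\text{and}\qquad\psi s\lambda .$$
When the second is polynomially small, the first is the worst-case error of the bootstrap, up to a factor $\sqrt{\log T}$ and truncation at one. It is attained when the lasso misses a weak feedback loop. When the second is polynomially large, the lasso can create a loop that does not exist. We construct a VAR with spectral radius $1/2$ whose lasso fit has spectral radius tending to $2$.

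The Gaussian approximation step of such arguments is now well understood. Optimal rates are given by Chernozhukov, Chetverikov, Kato and Koike (2026) for independent data and by Jirak, Peer and Wu (2026) for time series. Our data are Gaussian, so our lower bounds come entirely from estimating the dynamics. The closest work on that step, besides ASW, is Krampe, Kreiss and Paparoditis (2021) and Krampe and Paparoditis (2020). They give sufficient conditions for bootstrapping and for estimating second moments from a VAR with sparse rows and columns. We know of no earlier lower bound for the lasso VAR bootstrap of means.

Several familiar ideas enter our constructions. Undetectable coefficients can invalidate inference after model selection (Leeb and Pötscher, 2005), and sparsity near $\sqrt T$ is a barrier for confidence intervals in regression (Cai and Guo, 2017). Matrices with large transient growth have sensitive eigenvalues (Trefethen and Embree, 2005). We also use the classical fact that the random walk on a de Bruijn graph becomes exactly uniform in finitely many steps.

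Section 2 describes the procedure and the assumptions. Section 3 gives the upper bound, and Sections 4 and 5 give the two lower bounds. Section 6 combines them, and Section 7 concludes. All proofs are in the appendices.

*Notation.* For a matrix, $\|\cdot\|_p$ is the induced norm, $\|\cdot\|_{\max}$ the largest absolute entry, $\rho(\cdot)$ the spectral radius and $\Lambda_{\min}(\cdot)$ the smallest eigenvalue. The vector of $n$ ones is $1_n$. For a sequence of vectors $f=(f_t)_{t\le T}$, we write $\bar f$ for its mean, $\langle f\rangle$ for the vector with entries $(T^{-1}\sum_tf_{j,t}^2)^{1/2}$, and $|f|_T=\|\langle f\rangle\|_\infty$. Positive constants $c,C$ do not depend on $T$ and may differ between occurrences. Inequalities are asserted for large $T$, and "w.h.p." means with probability $1-O(1/N)$.

## 2 The Lasso VAR Bootstrap

### 2.1 Model and Procedure

For a fixed order $K$, let
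$$x_t=\sum_{k=1}^KA_kx_{t-k}+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}N(0,\Sigma_\epsilon),\qquad t=1,\dots,T,$$
with $x_t=0$ for $t<1$. Let $\mathbb A$ be the companion matrix, $J=(I,0,\dots,0)$ and $\mathcal X_t=(x_{t-1}',\dots,x_{t-K}')'$. Put
$$\mathcal B=\sum_{k\ge0}J\mathbb A^kJ',\qquad\Sigma=\mathcal B\Sigma_\epsilon\mathcal B',\qquad\Gamma=\frac1T\sum_{t=1}^T\mathbb E\mathcal X_t\mathcal X_t'.$$

Algorithm 1 of ASW has the following steps.

1. Set $\tilde x_t=x_t-\bar x$ for $t\ge1$ and $\tilde x_t=0$ otherwise. Form $\tilde{\mathcal X}_t$ from these values.
2. Let row $j$ of $\hat A=(\hat A_1,\dots,\hat A_K)$ minimize $T^{-1}\sum_t(\tilde x_{j,t}-\beta'\tilde{\mathcal X}_t)^2+2\lambda_j\|\beta\|_1$. Set $\hat\epsilon_t=\tilde x_t-\hat A\tilde{\mathcal X}_t$.
3. Draw independent standard normal $\gamma_t$, generate $x_t^*=\sum_k\hat A_kx^*_{t-k}+\hat\epsilon_t\gamma_t$ from zero initial values, and compute $Q^*=\|T^{-1/2}\sum_tx_t^*\|_\infty$.

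Their Remark 2 adds a *stability correction*. If $\rho(\hat{\mathbb A})>0.999$, step 3 uses $\chi^k\hat A_k$ in place of $\hat A_k$, where $\chi=0.999/\rho(\hat{\mathbb A})$. We treat the procedure both with and without this correction.

Let $\mathbb P^*$ denote probability given the data, and define
$$D_T=\sup_{q\in\mathbb R}\big|\mathbb P(Q\le q)-\mathbb P^*(Q^*\le q)\big|.$$
For fixed $\alpha\in(0,1)$, the test of zero means rejects when $Q$ exceeds the conditional $(1-\alpha)$-quantile $c^*_\alpha$ of $Q^*$. Its size is $\alpha_T=\mathbb P(Q>c_\alpha^*)$.

### 2.2 Assumptions

Fix $0<a<1$, $b>0$ and $g\ge0$, and set
$$N=\lceil\exp(T^a)\rceil,\qquad s=T^b,\qquad\psi=T^g,\qquad\nu=\sqrt{\log N/T}.$$

**Assumption 1.** For constants $C_0\ge1$ and $0<\theta<0.999$:

1. $\Lambda_{\min}(\Sigma)\ge1/C_0$ and $\max_j\Sigma_{jj}\le C_0$;
2. $\|\mathbb A^k\|_\infty\le C_0\psi\theta^k$ for all $k\ge0$;
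3. each row of $(A_1,\dots,A_K)$ has at most $C_0s$ nonzero entries;
4. $\Lambda_{\min}(\Gamma)\ge1/C_0$ and $\max_{j,t}\mathbb Ex_{j,t}^2\le C_0$.

For $g=0$ these are the conditions on the model in Corollary 2 of ASW, except that we keep $\theta$ below the level that triggers the correction.

**Assumption 2.** The penalties, which may depend on the data, satisfy $\lambda\le\lambda_j\le C_2\lambda$ for all $j$. Here $\lambda$ is deterministic, $\lambda\ge C_1\nu$, and $\lambda=T^{-\ell+o(1)}$, for constants $C_1,C_2,\ell>0$.

Thus $\ell\le(1-a)/2$, with equality when $\lambda\asymp\nu$. The rate that appears in our bounds is
$$r_T=\psi\sqrt s\,\lambda\log N.$$

## 3 Upper Bound on the Bootstrap Error

**Theorem 1.** *Let Assumptions 1 and 2 hold with $C_1$ sufficiently large, and suppose $g+b<\ell$. Then w.h.p. the stability correction is inactive and*
$$D_T\le Cr_T\sqrt{\log T}.$$
*Moreover, $|\alpha_T-\alpha|\le Cr_T\sqrt{\log T}$.*

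For comparison, with the lasso rate $\|\hat{\mathbb A}-\mathbb A\|_\infty\le Cs\lambda$, the bound in Theorem 4 of ASW contains the term $\psi^3s\lambda\log N\log T$.

The improvement starts from the identity
$$\frac1{\sqrt T}\sum_{t=1}^Tx_t^*=\frac1{\sqrt T}\sum_{t=1}^T\hat w_t\gamma_t,\qquad\hat w_t=\sum_{k=0}^{T-t}J\hat{\mathbb A}^kJ'\hat\epsilon_t.\tag{1}$$
Given the data, this vector is exactly Gaussian, with standard deviations $\langle\hat w\rangle$. We use the $\ell_1$ error $s\lambda$ to keep the fitted model stable. The leading error in $\hat w$ is then $\psi$ times the prediction error $\sqrt s\lambda$.

## 4 Lower Bound from Omitted Feedback

Both lower bounds use VAR(1) models $x_t=Ax_{t-1}+\epsilon_t$ with $\Sigma_\epsilon=\sigma^2I$, fitted with $K=1$. Multiplying the data by $\sigma$ multiplies $Q$ and $Q^*$ by $\sigma$ and otherwise acts like dividing the penalties by $\sigma^2$. We choose $\sigma$ to be a small constant and work in rescaled units. *In the constructions and their proofs we may therefore take $\Sigma_\epsilon=I$ and $C_1$ as large as we wish.*

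The common building block is a forest with $p$ roots, branching number $d$ and fixed height $H\ge1$. Its layer $z^{(i)}$ has $pd^i$ coordinates, for $i=0,\dots,H$. Define $U_0=I_p$ and, for $i\ge1$,
$$R_i=I_{pd^{i-1}}\otimes d^{-1/2}1_d',\qquad U_i=(R_1\cdots R_i)'=I_p\otimes d^{-i/2}1_{d^i}.$$
Then $R_iR_i'=I$ and $U_i'U_i=I_p$. We always take
$$d=\lfloor T^{2g/H}\rfloor,\qquad m=d^H,$$
so that $\sqrt m\le\psi$ and $\sqrt m\sim\psi$. The map $U_H'$ from leaves to roots preserves the variance of independent noise, but multiplies a signal shared by the leaves by $\sqrt m$. For $g=0$ each tree is a chain.

**Example 1.** Fix $H$ with $2g/H<b/2$. Let $p=1$, $n=\lfloor s\rfloor$ and $\omega=\lambda/(4H+12)$. Add a layer $y_t\in\mathbb R^n$ and set
$$\begin{aligned}
z_t^{(i-1)}&=R_iz^{(i)}_{t-1}+\text{error},\qquad i=1,\dots,H,\\
z_t^{(H)}&=\omega1_m1_n'y_{t-1}+\text{error},\\
y_t&=n^{-1/2}1_nz^{(0)}_{t-1}+\text{error}.
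\end{aligned}$$
The process $x_t$ consists of as many independent copies of this block as fit into $N$ coordinates. The remaining coordinates are white noise.

A shock to a root returns to it with gain $\kappa=\omega\sqrt{nm}\asymp\psi\sqrt s\lambda$. The coefficients $\omega$ are too small for the lasso, so the bootstrap understates the standard deviation of each root mean by a fraction of order $\kappa$. A Gaussian maximum is sensitive to relative errors of order $1/\log N$.

**Theorem 2.** *Let Assumption 2 hold with any $C_1>0$, and suppose $g+b<\ell$. Example 1 satisfies Assumption 1 with $\theta=1/2$ and some $C_0$. In this model, w.h.p. the stability correction is inactive and*
$$D_T\ge c\min\{1,r_T\}.$$
*Moreover, $\alpha_T\ge\alpha+c\min\{1,r_T\}$. If $r_T\to\infty$, then $D_T\overset p\to1$ and $\alpha_T\to1$.*

## 5 Lower Bound from Spurious Feedback

Assumption 4 of ASW requires $\psi\|\hat{\mathbb A}-\mathbb A\|_\infty$ to be small, and the condition $g+b<\ell$ plays the same role in Theorem 1. When $b>2a$, this condition can fail although $r_T\to0$. The next example shows that it cannot be dropped.

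**Example 2.** Take $H$ large and fixed, $d_0=\lfloor T^{b/H}\rfloor$ and $p=n=d_0^H\sim s$. Index the roots by words of length $H$ over $d_0$ letters. Let $P$ be the transition matrix of the de Bruijn walk, which deletes the first letter and appends a uniformly chosen one. With $\bar P=1_n1_n'/n$, the matrix $P$ is doubly stochastic and
$$P^H=\bar P,\qquad(P-\bar P)^H=P^H-\bar P=0.\tag{2}$$
The *core* of the process is
$$\begin{aligned}
z_t^{(i-1)}&=2R_iz_{t-1}^{(i)}+\text{error},\qquad i=1,\dots,H,\\
z_t^{(H)}&=2U_H(P-\bar P)z^{(0)}_{t-1}+\text{error}.
\end{aligned}$$
All other coordinates are independent AR(1) processes with coefficient $1/2$.

By (2), the core is a moving average of bounded order. Its stability rests on a cancellation between a few large coefficients from $P$ and many small ones from $\bar P$. The lasso recovers only the first group.

**Theorem 3.** *Let Assumption 2 hold with any $C_1>0$, and suppose*
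$$g+(a+b)/2<\ell<g+b.$$
*For $H$ large enough, Example 2 satisfies Assumption 1 with $\theta=1/2$ and some $C_0$, and the following hold.*

1. *$\rho(A)=1/2$, but $\rho(\hat A)\overset p\to2$.*
2. *With the stability correction, $D_T\overset p\to1$ and $\alpha_T\to1$.*
3. *Without it, $D_T\overset p\to1$, and $c_\alpha^*$ exceeds any fixed power of $T$ with probability tending to one.*

The correction fails because it is applied to the whole system. To stabilize a core of polynomial size, it roughly halves the coefficients of exponentially many series that were estimated well.

**Remark 1.** In both examples, let $A^\circ$ be $A$ with its entries of absolute value below $\lambda$ set to zero, in the rescaled units. The proofs use the lasso only through the bound on $\|\hat A-A^\circ\|_\infty$ in Lemma A.5. They therefore apply to any estimator satisfying that bound, including $\hat A=A^\circ$. Even exact knowledge of the large coefficients does not help if the small ones are omitted.

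## 6 Range of Bootstrap Consistency

**Corollary 1.** *Let Assumption 2 hold and put $\tau=g+\max\{b,\,a+b/2\}$.*

1. *If $\tau<\ell$, then $D_T\overset p\to0$ and $\alpha_T\to\alpha$ for every sequence of models satisfying Assumption 1, provided $C_1$ is sufficiently large.*
2. *If $\tau>\ell$, some sequence of Gaussian VAR(1) models satisfies Assumption 1, with $\theta=1/2$ and some $C_0$, and has $D_T\overset p\to1$ both with and without the stability correction. With the correction, $\alpha_T\to1$.*

The largest region is obtained for $\lambda=C_1\nu$ and equals
$$2g+\max\{a+2b,\;3a+b\}<1.$$
For $g=0$ the comparison with ASW is as follows. The second row inserts the lasso rates of Lemma A.2 into their Theorem 4.

| Penalty | Sufficient by ASW | Sharp region |
|---|---|---|
| $T^{(5a-1)/2}\log^{5/2}T$, $a<1/5$ (their Corollary 2) | $13a+2b<1$ | $\max\{5a+2b,\,7a+b\}<1$ |
| $C_1\sqrt{\log N/T}$ | $\max\{5a+2b,\,6a\}<1$ | $\max\{a+2b,\,3a+b\}<1$ |

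For small $b$, the dimension exponent in their Corollary 2 can thus be raised from $1/13$ to $1/7$ with their penalty, and to $1/3$ with a smaller one. No penalty satisfying Assumption 2 goes further. Their sparsity exponent $1/2$ cannot be raised at all.

## 7 Conclusion

For Gaussian VARs and penalties that dominate the noise, we have found the exponents of dimension, sparsity and transient growth at which the lasso VAR bootstrap breaks down. Omitted feedback and spurious feedback each account for one face of the boundary.

We have not settled the boundary case $\tau=\ell$ or the factor $\sqrt{\log T}$ between Theorems 1 and 2. Penalties of smaller order than $\sqrt{\log N/T}$ are not covered, and the upper bound is proved only for Gaussian errors. The lower bounds concern this bootstrap and the variants in Remark 1. They do not exclude valid inference by other methods.

## Appendix A: Preliminary Lemmas

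Lemmas A.1 and A.2 are standard; the latter follows Bickel, Ritov and Tsybakov (2009). The telescoping identity in Lemma A.3 is also used by ASW and by Krampe, Kreiss and Paparoditis (2021).

**Lemma A.1.** *Let $f_1,\dots,f_T$ be centered, jointly Gaussian vectors of dimension at most $N^2$. Suppose that for each $j$ the covariance matrix of $(f_{j,t})_{t\le T}$ has spectral norm at most $v$. Then w.h.p.*
$$\max_t\|f_t\|_\infty\le C\sqrt{v\log N},\qquad\|\bar f\|_\infty\le C\sqrt v\,\nu,\qquad\Big\|\frac1T\sum_t(f_tf_t'-\mathbb Ef_tf_t')\Big\|_{\max}\le Cv\nu.$$

**Lemma A.2.** *Let $A^\circ$ be an $N\times KN$ matrix with at most $s_0$ nonzero entries per row. Put $\tilde e_t=\tilde x_t-A^\circ\tilde{\mathcal X}_t$ and $\hat\Gamma=T^{-1}\sum_t\tilde{\mathcal X}_t\tilde{\mathcal X}_t'$. Suppose Assumption 2 holds and*
$$\Lambda_{\min}(\Gamma)\ge\frac1{C_0},\qquad\|\hat\Gamma-\Gamma\|_{\max}\le\frac1{32C_0s_0},\qquad\Big\|\frac1T\sum_t\tilde e_t\tilde{\mathcal X}_t'\Big\|_{\max}\le\frac\lambda2.$$
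*Then every row $\delta'$ of $\hat A-A^\circ$ satisfies $\|\delta\|_1\le Cs_0\lambda$ and $\delta'\Gamma\delta\le Cs_0\lambda^2$. Also $|\hat\epsilon-\tilde e|_T\le C\sqrt{s_0}\lambda$.*

**Lemma A.3.** *Suppose $\|M^k\|_\infty\le\Psi\vartheta^k$ for all $k\ge0$, with $\vartheta>0$. Let $\hat M=M+\Delta$ and $\hat\vartheta=\vartheta+\Psi\|\Delta\|_\infty$. Then $\|\hat M^k\|_\infty\le\Psi\hat\vartheta^k$. For any sequences $f$ and $\hat f$,*
$$\hat M^k\hat f_t-M^kf_t=\hat M^k(\hat f_t-f_t)+\sum_{l<k}\hat M^{k-1-l}\Delta M^lf_t.\tag{A.1}$$
*If $\hat\vartheta<1$, then $\varrho_t=\sum_{k\le T-t}(\hat M^k\hat f_t-M^kf_t)$ satisfies*
$$|\varrho|_T\le\frac\Psi{1-\hat\vartheta}\Big(|\hat f-f|_T+\Big\|\sum_{l<T}\langle\Delta M^lf\rangle\Big\|_\infty\Big).\tag{A.2}$$

For random vectors in $\mathbb R^N$, let $\mathcal K(Z_1,Z_2)$ be the Kolmogorov distance between $\|Z_1\|_\infty$ and $\|Z_2\|_\infty$.

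**Lemma A.4.**

1. *Let $Z_1,Z_2$ be centered and jointly Gaussian, with all coordinate variances at least $c$. If each coordinate of $Z_1-Z_2$ has standard deviation at most $u$, then $\mathcal K(Z_1,Z_2)\le Cu\log N$.*
2. *Let $Z_1\sim N(0,\Sigma)$ and $Z_2\sim N(0,\Sigma_2)$, where $\Sigma$ satisfies Assumption 1.1 and $\|\Sigma_2-\Sigma\|_{\max}\le u\le1/2$. Then $\mathcal K(Z_1,Z_2)\le Cu\log(1/u)\log N$.*

Part 1 and its proof follow Lemma 2.4 of Jirak, Peer and Wu (2026). Part 2 is Lemma 2.1 of Chernozhukov, Chetverikov and Koike (2020), a case of Theorem 1.1 of Fang and Koike (2021), after scaling $\Sigma$ to unit diagonal.

**Lemma A.5.** *Let $K=1$, $\Sigma_\epsilon=I$ and $A=A^\circ+W$, where $\|A^k\|_2\le C2^{-k}$ and $\|A^\circ\|_2\le C$. Put $e_t=\epsilon_t+Wx_{t-1}$.*

1. *Assumptions 1.1 and 1.4 hold. Lemma A.1 applies with $v\le C$ jointly to $O(T)$ sequences of the form $Fx_t$, $Fx_{t-1}$ or $Fe_t$, for deterministic matrices with $\|F\|_2\le C$.*
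2. *Let Assumption 2 hold with $C_1$ large. Suppose $A^\circ$ has at most $s_0\ge1$ nonzero entries per row, $s_0\lambda\to0$, and $\|W\Gamma\|_{\max}\le\lambda/4$. Then w.h.p.*
$$\|\hat A-A^\circ\|_\infty\le Cs_0\lambda,\qquad|\hat\epsilon-e|_T\le Cs_0\lambda,\qquad\max_t\|\hat\epsilon_t-e_t\|_\infty\le Cs_0\lambda\sqrt{\log N}.$$

## Appendix B: Proofs

We use two elementary facts throughout. By Minkowski's inequality, $\langle Mf\rangle\le|M|\langle f\rangle$ entrywise, where $|M|$ is the matrix of absolute values. By Cauchy–Schwarz, $\|T^{-1}\sum_tf_t\hat f_t'\|_{\max}\le|f|_T|\hat f|_T$.

**Proof of Lemma A.1.** The first two claims follow from Gaussian tails and a union bound. For $Z\sim N(0,V)$ in $\mathbb R^T$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\Big(\big|\|Z\|_2^2-\operatorname{tr}V\big|>2\|V\|_2(\sqrt{Tu}+u)\Big)\le2e^{-u}.$$
Apply this with $u=5\log N$ to the series $f_{i,t}\pm f_{j,t}$, for which $\|V\|_2\le4v$. Since $\nu\to0$, polarization and a union bound give the third claim. ∎

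**Proof of Lemma A.2.** Let $S$ be the support of row $j$ of $A^\circ$. Comparing the lasso objective at the two rows gives
$$\delta'\hat\Gamma\delta\le\lambda_j\big(3\|\delta_S\|_1-\|\delta_{S^c}\|_1\big).$$
Hence $\|\delta\|_1\le4\|\delta_S\|_1\le4(C_0s_0\,\delta'\Gamma\delta)^{1/2}$, and so $|\delta'(\hat\Gamma-\Gamma)\delta|\le\delta'\Gamma\delta/2$. It follows that
$$\tfrac12\delta'\Gamma\delta\le\delta'\hat\Gamma\delta\le3C_2\lambda(C_0s_0\,\delta'\Gamma\delta)^{1/2}.$$
All claims follow, because $\langle\hat\epsilon-\tilde e\rangle_j^2=\delta'\hat\Gamma\delta$. ∎

**Proof of Lemma A.3.** The norm $\|x\|_*=\sup_k\vartheta^{-k}\|M^kx\|_\infty$ lies between $\|x\|_\infty$ and $\Psi\|x\|_\infty$. It satisfies $\|Mx\|_*\le\vartheta\|x\|_*$, hence $\|\hat Mx\|_*\le\hat\vartheta\|x\|_*$. This proves the first claim. Identity (A.1) follows by telescoping. Setting terms of a sequence to zero cannot increase $\langle\cdot\rangle$, so
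$$\langle\varrho\rangle\le\sum_{k<T}\langle\hat M^k\hat f-M^kf\rangle\le\Big(\sum_{i\ge0}|\hat M^i|\Big)\Big(\langle\hat f-f\rangle+\sum_{l<T}\langle\Delta M^lf\rangle\Big).$$
Taking maximum norms gives (A.2). ∎

**Proof of Lemma A.4.1.** Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) applies to a centered Gaussian vector $Y\in\mathbb R^{2N}$ with variances at least $c$. It states that $\mathbb P(Y\le q+\eta1_{2N})-\mathbb P(Y\le q)\le C\eta\sqrt{\log N}$ for all $q\in\mathbb R^{2N}$ and $\eta>0$.

Let $(Y_1,Y_2)$ be an independent copy of $(Z_1,Z_2)$. Condition on it and apply the inequality to $(Z_1,-Z_1)$. This gives
$$\mathcal K(Z_1+Y_1,Z_1+Y_2)\le C\sqrt{\log N}\;\mathbb E\|Y_1-Y_2\|_\infty\le Cu\log N.$$
In the same way, $\mathcal K(Z_1+Y_2,Z_2+Y_2)\le Cu\log N$. Finally, $Z_i+Y_i$ has the law of $\sqrt2Z_i$. ∎

**Proof of Theorem 1.** The assumptions give $\psi s\lambda\le T^{-c}$, $\nu\le C\lambda$ and $\psi\le T^{1/2-c}$.

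*Step 1: the sample mean.* Let $w_t=\sum_{k\le T-t}J\mathbb A^kJ'\epsilon_t$, so that $\bar x=\bar w$. The vector $w_t-\mathcal B\epsilon_t$ is a deterministic matrix times $\epsilon_t$, and that matrix has $\infty$-norm at most $C\psi\theta^{T-t}$. Lemma A.1 applies to $\epsilon_t$ and $\mathcal B\epsilon_t$ with $v=C_0$. Therefore
$$\max_j\operatorname{Var}\big(\sqrt T(\bar x-\mathcal B\bar\epsilon)_j\big)\le C\psi^2/T,\qquad|w-\mathcal B\epsilon|_T\le C\psi\nu\quad\text{w.h.p.}\tag{B.1}$$
In particular, the coordinates of $\sqrt T\bar x$ have bounded variance, so $\|\bar x\|_\infty\le C\nu$ w.h.p.

*Step 2: the lasso.* The conditional mean of $x_{t+k}$ given the errors up to time $t$ is $J\mathbb A^k\mathcal X_{t+1}$. Hence
$$|\operatorname{Cov}(x_{j,t+k},x_{j,t})|\le C\min\{1,\psi\theta^k\}.$$
Summing over $k$ shows that Lemma A.1 applies to $x_t$ and $\mathcal X_t$ with $v\le C\log T$. So w.h.p. $\|T^{-1}\sum_t\mathcal X_t\mathcal X_t'-\Gamma\|_{\max}\le C\nu\log T$ and $|\mathcal X|_T^2\le2C_0$.

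For real $u$, the partial products of $\exp(u\mathcal X_{i,t}\epsilon_{j,t}-u^2C_0\mathcal X_{i,t}^2/2)$ form a supermartingale. Markov's inequality gives
$$\mathbb P\Big(\Big|\frac1T\sum_t\mathcal X_{i,t}\epsilon_{j,t}\Big|>\eta,\ |\mathcal X|_T^2\le2C_0\Big)\le2\exp\Big(-\frac{T\eta^2}{4C_0^2}\Big).$$
Thus $\|T^{-1}\sum_t\epsilon_t\mathcal X_t'\|_{\max}\le C\nu$ w.h.p.

To account for demeaning, take $A^\circ=(A_1,\dots,A_K)$ in Lemma A.2. Then $\epsilon_t-\tilde e_t=(I-\sum_{k\le\min(K,t-1)}A_k)\bar x$. For $t\le K$ this has maximum norm at most $C\psi\nu$. For $t>K$, summing the model equation shows that it equals
$$\bar\epsilon-\frac1T\sum_{k=1}^KA_k(x_{T-k+1}+\dots+x_T),$$
whose maximum norm is at most $C\nu+C\psi\sqrt{\log T\log N}/T\le C\nu$. Hence $|\tilde e-\epsilon|_T\le C\nu$. Also $|\tilde{\mathcal X}-\mathcal X|_T\le C\nu$. Demeaning therefore changes both sample moment matrices by at most $C\nu$ entrywise.

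For large $C_1$, Lemma A.2 now applies with $s_0=C_0s$. The rows $\delta'$ of $\Delta=\hat{\mathbb A}-\mathbb A$ and the residuals satisfy
$$\|\delta\|_1\le Cs\lambda,\qquad\delta'\Gamma\delta\le Cs\lambda^2,\qquad|\hat\epsilon-\epsilon|_T\le C\sqrt s\lambda.\tag{B.2}$$
Lemma A.3 gives $\rho(\hat{\mathbb A})\le\theta+C\psi s\lambda<0.999$, so the correction is inactive.

*Step 3: the bootstrap weights.* Let $L=\lceil\log T/\log(1/\theta)\rceil$. Let $V_k$ and $\hat V_k$ be the population and sample second moment matrices of the i.i.d. sequence $\mathbb A^kJ'\epsilon_t$. Since $\mathbb E\mathcal X_t\mathcal X_t'=\sum_{k\le t-2}V_k$, we have $\sum_{k<L}V_k\preceq2\Gamma$. These $V_k$ thus have bounded diagonals, and Lemma A.1 gives $\max_{k<L}\|\hat V_k-V_k\|_{\max}\le C\nu$ w.h.p.

By (B.2) and $Ls\nu\to0$, every row of $\Delta$ satisfies
$$\sum_{k<L}(\delta'\hat V_k\delta)^{1/2}\le\sqrt L\,\big(2\delta'\Gamma\delta+CL\nu\|\delta\|_1^2\big)^{1/2}\le C\sqrt{Ls}\,\lambda.$$
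The terms with $k\ge L$ add at most $C\psi s\lambda\theta^L\le1/T$. Apply (A.2) with $M=\mathbb A$, $f=J'\epsilon$ and $\hat f=J'\hat\epsilon$, and then use (B.1). This gives
$$|\hat w-\mathcal B\epsilon|_T\le C\psi\lambda\sqrt{s\log T}=o(1).\tag{B.3}$$

*Step 4: comparison.* Given the data, let $Z^*$ be the vector in (1), let $Z^\dagger=T^{-1/2}\sum_t\mathcal B\epsilon_t\gamma_t$, and let $Z\sim N(0,\Sigma)$. By Lemma A.1, the conditional covariance of $Z^\dagger$ is w.h.p. within $C\nu$ of $\Sigma$ entrywise. With (B.1) and (B.3), this bounds all variances below away from zero. Lemma A.4 gives
$$\mathcal K(Z^*,Z^\dagger)\le Cr_T\sqrt{\log T},\qquad\mathcal K(Z^\dagger,Z)\le C\nu\log T\log N,\qquad\mathcal K(Z,\sqrt T\bar x)\le\frac{C\psi\log N}{\sqrt T},$$
where the first two distances use conditional laws. The last two are $O(r_T)$ because $b>0$. This proves the bound on $D_T$.

On the event $D_T<\eta$, the critical value lies between the $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles of the continuous variable $Q$. The bound on $\alpha_T$ follows, since $1/N=o(r_T)$. ∎

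**Proof of Lemma A.5.** We have $\Gamma\succeq(1-1/T)I$ and $\Sigma\succeq\|I-A\|_2^{-2}I$. Both $\mathcal B$ and the linear map from $(\epsilon_t)_{t\le T}$ to $(x_t)_{t\le T}$ have spectral norm at most $\sum_k\|A^k\|_2\le C$. Also $\|W\|_2\le C$. This proves part 1.

For part 2, note that $e_t=x_t-A^\circ x_{t-1}$. So $e_t-\tilde e_t$ equals $\bar x$ for $t=1$ and $(I-A^\circ)\bar x$ afterwards. By part 1, both have maximum norm at most $C\nu$ w.h.p. Since $T^{-1}\sum_t\mathbb Ee_tx_{t-1}'=W\Gamma$, part 1 also gives
$$\|\hat\Gamma-\Gamma\|_{\max}\le C\nu,\qquad\Big\|\frac1T\sum_t\tilde e_t\tilde x_{t-1}'\Big\|_{\max}\le\frac\lambda4+C\nu\le\frac\lambda2.$$
Lemma A.2 yields the first bound. The other two follow from it, part 1 and the identity $\hat\epsilon_t=\tilde e_t-(\hat A-A^\circ)\tilde x_{t-1}$. ∎

**Proof of Theorem 2.** Let $W$ contain the coefficients $\omega$, and put $A^\circ=A-W$. The rows of $A^\circ$ have at most $d=o(\sqrt n)$ nonzero entries. Since $g+b<\ell$,
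$$\kappa\to0,\qquad\omega n\to0,\qquad\psi d\lambda=o(\kappa),\qquad\nu=o(\kappa).\tag{B.4}$$

*Step 1: the assumptions.* The layers of a block form a cycle of length $H+2$, and each nonzero submatrix of $A^k$ between layers is a product of $k$ consecutive maps on this cycle. The maps $R_i$, $n^{-1/2}1_n$ and $\omega1_m1_n'$ have spectral norms $1$, $1$ and $\kappa$. Their $\infty$-norms are $\sqrt d$, $n^{-1/2}$ and $\omega n$. In either norm, the product around the cycle is $\kappa$. Hence
$$\|A^k\|_2\le\kappa^{\lfloor k/(H+2)\rfloor}\le2^{H+1-k},\qquad\|A^k\|_\infty\le\sqrt m\,\kappa^{\lfloor k/(H+2)\rfloor}\le\psi2^{H+1-k}.$$
The same bounds hold for $A^\circ$, and $(A^\circ)^{H+2}=0$. Rows of $A$ have at most $n$ nonzero entries. With Lemma A.5.1, this verifies Assumption 1.

*Step 2: the weak coefficients are missed.* Each $A^k$ permutes the layers, so $\operatorname{Var}(x_t)=\sum_{k<t}A^k(A^k)'$ is block diagonal across layers. A root has variance at most $H+1+O(\kappa^2)\le H+2$. Therefore
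$$\operatorname{Var}(y_t)=I_n+\operatorname{Var}(z^{(0)}_{t-1})1_n1_n'/n$$
has column sums at most $H+3$. It follows that $\|W\Gamma\|_{\max}\le\omega(H+3)=\lambda/4$.

Lemma A.5 applies with $s_0=d$. By Lemma A.3 with $M=A^\circ$, w.h.p. $\rho(\hat A)\le1/2+o(1)$, so the correction is inactive. Since $|(A^\circ)^ke|_T\le C$ for $k\le H+1$, inequality (A.2) gives
$$|\hat w-w^\circ|_T\le C\psi d\lambda=o(\kappa),\qquad w_t^\circ=\sum_{k\le T-t}(A^\circ)^ke_t.$$

*Step 3: the variances.* Let $\mathcal B^\circ=\sum_k(A^\circ)^k$. Its rows have squared Euclidean norm $H+1-i$ in layer $z^{(i)}$, $1+(H+1)/n$ in layer $y$, and $1$ in the white noise coordinates. Also $\operatorname{Var}(e_t)\preceq(1+C\kappa^2)I$.

We have $w_t^\circ=\mathcal B^\circ e_t$ except at the last $H+1$ dates, which contribute at most $C\nu^2$ to each $\langle w^\circ\rangle_j^2$. Lemma A.1 and (B.4) now give, w.h.p. and uniformly in $j$,
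$$\langle\hat w\rangle_j^2\le\begin{cases}H+1+o(\kappa)&\text{if }j\text{ is a root},\\H+o(1)&\text{otherwise.}\end{cases}$$

Let $\sigma_T^2$ be the true variance of $\sqrt T\bar x_j$ at a root. All entries of $A$ are nonnegative. On layer $z^{(i)}$, row $j$ of $A^i+A^{i+H+2}$ equals $(1+\kappa)U_i'$. Keeping only these terms at the dates $t\le T-2H-2$ gives
$$\sigma_T^2\ge(1-C/T)(H+1)(1+\kappa)^2.$$
Thus $\sigma_T\ge(1+\kappa/2)\langle\hat w\rangle_j$ at every root, and $\sigma_T\ge(1+c)\langle\hat w\rangle_j$ at every other coordinate.

*Step 4: the maxima.* Let $G$ be the number of blocks, so $N/G\le T^C$. Let $\bar\Phi$ be the standard normal upper tail. For $\pi$ in a fixed compact subset of $(0,1)$, define $p_0$ and $u$ by
$$(1-p_0)^G=\pi,\qquad p_0=2\bar\Phi(u).$$
Then $p_0\le C/G$ and $u^2\sim2\log N$. The roots are independent, so $q=\sigma_Tu$ satisfies $\mathbb P(Q\le q)\le\pi$.

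For the bootstrap we use Šidák's (1967) inequality: a centered Gaussian vector has $\mathbb P(\max_j|Z_j|\le q)\ge\prod_j\mathbb P(|Z_j|\le q)$. We also use $\bar\Phi((1+\eta)u)\le e^{-\eta u^2}\bar\Phi(u)$ for $\eta\ge0$. Apply Šidák's inequality to the roots and a union bound to the other coordinates. W.h.p.,
$$\mathbb P^*(Q^*\le q)\ge\big(1-p_0e^{-\kappa u^2/2}\big)^G-Np_0e^{-cu^2}\ge\pi^{\exp(-cr_T)}-N^{-c}.\tag{B.5}$$
The last step uses $\kappa u^2\asymp r_T$ and $1-\beta p_0\ge(1-p_0)^\beta$ for $0\le\beta\le1$.

Since $N^{-c}=o(\min\{1,r_T\})$, the right side of (B.5) is at least $\pi+c_1\min\{1,r_T\}$, with $c_1>0$ uniform over the compact set. Taking $\pi=1/2$ gives the bound on $D_T$.

Next take $\pi=1-\alpha-c_2\min\{1,r_T\}$ with $c_2>0$ small. Then $c_\alpha^*\le q$ w.h.p., so $\alpha_T\ge1-\pi-O(1/N)$, which is the bound on the size.

If $r_T\to\infty$, the right side of (B.5) tends to one for every fixed $\pi$. Letting $\pi$ be arbitrarily small gives $D_T\overset p\to1$ and $\alpha_T\to1$. ∎

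**Proof of Theorem 3.** Let $W$ consist of the block $-2U_H\bar P$, whose entries all equal $-2/(n\sqrt m)$. Put $A^\circ=A-W$. Its rows have at most $s_0=\max\{d,d_0\}$ nonzero entries. Since $g+(a+b)/2<\ell$, we can fix $H$ so large that $d\le n$ and
$$\psi s_0\lambda\sqrt{n\log N}\le T^{-c}.\tag{B.6}$$
Write $M=A^\circ/2$, $\hat M=\hat A/2$, $P_0=P-\bar P$ and $k_0=H(H+1)$.

*Step 1: the assumptions.* The core layers form a cycle of length $H+1$. Since $\|P\|_2\le1$ and $P_0=P(I-\bar P)$, we have $\|M\|_2\le1$ and $\|A\|_2\le2$.

On layer $i$, the matrices $(A/2)^{H+1}$ and $M^{H+1}$ act as $U_iP_0U_i'$ and $U_iPU_i'$. By (2), $A^{k_0}$ vanishes on the core, while $M^{k_0}$ equals there the nonzero projection
$$\Pi=\bigoplus_{i=0}^HU_i\bar PU_i'.$$
In particular, $\rho(A)=1/2$ and $\|A^k\|_2\le C2^{-k}$.

Let $h_j=d^{-i/2}$ on layer $i$ and $h_j=1$ outside the core. Define $\|x\|_h=\max_j|x_j|/h_j$, so that
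$$\|x\|_\infty\le\|x\|_h\le\psi\|x\|_\infty.$$
The matrix $M$ is nonnegative, with $Mh=h$ on the core and $Mh=h/4$ elsewhere. In the induced norm, therefore, $\|M\|_h=1$. Likewise $\|W\|_h=2$, so $\|A\|_h\le4$. It follows that
$$\|M^k\|_\infty\le\psi,\qquad\|A^k\|_\infty\le8^{k_0}\psi2^{-k}.$$
Rows of $A$ have at most $n\le s$ nonzero entries. With Lemma A.5.1, this verifies Assumption 1.

*Step 2: the weak coefficients are missed.* As before, $\operatorname{Var}(x_t)$ is block diagonal across layers. For $k=l(H+1)+i$ with $0\le i\le H$, the root rows of $A^k$ consist of the single block $2^kP_0^lU_i'$. Since $1_n'P_0=0$,
$$1_n'\operatorname{Var}(z_t^{(0)})=\Big(\sum_{k<\min(t,H+1)}4^k\Big)1_n'.$$
Thus $\|W\Gamma\|_{\max}\le C/(n\sqrt m)=o(\lambda)$, because $\ell<g+b$. Lemma A.5 applies, and w.h.p.
$$\|\hat M-M\|_h\le\psi\|\hat M-M\|_\infty\le C\psi s_0\lambda\le T^{-c}.\tag{B.7}$$

*Step 3: the fit is explosive.* By (B.7), $\rho(\hat M)\le\|\hat M\|_h\le1+o(1)$ and $\|\hat M^{k_0}-M^{k_0}\|_h=o(1)$.

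Fix $0<\eta<1/2$ and let $|\zeta-1|=\eta$. The resolvent $(\zeta I-M^{k_0})^{-1}$ equals $\Pi/(\zeta-1)+(I-\Pi)/\zeta$ on the core and $(\zeta-4^{-k_0})^{-1}I$ elsewhere. Its $h$-norm is at most $1/\eta+4$. Consequently, no matrix on the segment from $M^{k_0}$ to $\hat M^{k_0}$ has an eigenvalue on this circle.

The matrix $M^{k_0}$ has the eigenvalue $1$. By continuity of eigenvalues, $\hat M^{k_0}$ has an eigenvalue inside the circle, so $\rho(\hat M)^{k_0}\ge1-\eta$. As $\eta$ is arbitrary, claim 1 follows.

*Step 4: the corrected bootstrap.* Formula (1) now holds with $\chi\hat A$ in place of $\hat A$, where $\chi\le0.4998$ w.h.p. We have $\|(\chi A^\circ)^k\|_\infty\le\psi\,0.9996^k$. Lemma A.5.1 gives $\max_{k<T}|M^ke|_T\le C$.

Lemma A.3 is deterministic, so we may apply it to $\chi A^\circ$ and $\chi\hat A$, with $f=e$ and $\hat f=\hat\epsilon$. It gives
$$\langle\hat w\rangle_j\le\sum_{k<T}(2\chi)^k\langle M^ke\rangle_j+C\psi s_0\lambda.$$
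On the core, this is at most $C$. Outside the core, $(M^ke_t)_j=4^{-k}\epsilon_{j,t}$, so it is at most $4/3+o(1)$.

One might instead recompute the residuals after the correction, obtaining $\chi\hat\epsilon+(1-\chi)\tilde x$. The same argument with $f=\chi e+(1-\chi)x$ then gives the bounds $C$ and $(4/3)^{3/2}+o(1)<1.6$.

Let $q=1.8\sqrt{2\log N}$. The core has at most $T^C$ coordinates, so in either case a union bound gives $\mathbb P^*(Q^*>q)\to0$. In the data, $N-O(T^C)$ coordinates of $\sqrt T\bar x$ are independent with standard deviation tending to $2$. Hence $\mathbb P(Q>q)\to1$, which proves claim 2.

*Step 5: the uncorrected bootstrap.* Let $k=\lceil\log^2T\rceil$ and $t=T-k$, and fix a root $j$. For $i\le k$, (B.7) gives $\|\hat M^i\|_\infty\le2\psi$, and Lemma A.5.1 gives $\|M^ie_t\|_\infty\le C\sqrt{\log N}$. By (A.1), Lemma A.5.2 and (B.6), w.h.p.
$$\max_{i\le k}\|\hat M^i\hat\epsilon_t-M^ie_t\|_\infty\le Ck\psi s_0\lambda\sqrt{\log N}\le T^{-c}n^{-1/2}.$$
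Therefore
$$\hat w_{j,t}=\sum_{i\le k}2^i(M^ie_t)_j+O(2^kT^{-c}n^{-1/2}).$$

The sum is a centered Gaussian variable. Row $j$ of $M^k$ is a row of $P^lU_i'$ for some $l$ and $i$. Its Euclidean norm is that of a probability vector on $n$ points, hence at least $n^{-1/2}$. Since $M$ is nonnegative and $\operatorname{Var}(e_t)\succeq I$, the sum has variance at least $4^k/n$.

It follows that $|\hat w_{j,t}|\ge2^k/(\sqrt n\log T)$ with probability tending to one. By (1), the $j$th bootstrap coordinate then has conditional standard deviation at least $2^k/(\sqrt{nT}\log T)$, which exceeds every fixed power of $T$. Since $Q=O_p(\sqrt{\log N})$, claim 3 follows. ∎

**Proof of Corollary 1.** If $\tau<\ell$, then $g+b<\ell$ and $r_T\le T^{-c}$, so Theorem 1 applies.

Now suppose $\tau>\ell$. A model satisfying Assumption 1 with exponents $(ub,ug)$, for some $0<u\le1$, also satisfies it with $(b,g)$. Put $u_0=\ell/(g+b)$. There are three cases.

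- If $u_0>1$, then $g+b<\ell<a+g+b/2$. Theorem 2 applies with $r_T\to\infty$.
- If $u_0\le1$ and $a+u_0(g+b/2)>\ell$, apply Theorem 2 with $u$ slightly below $u_0$. Its rate again diverges.
- Otherwise $u_0\le1$ and $a+u_0(g+b/2)\le\ell$. Here $u_0<1$, since $u_0=1$ would give $\tau=\ell$. For $u$ slightly above $u_0$ we have $ug+(a+ub)/2<\ell<u(g+b)$, and Theorem 3 applies. ∎
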